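# Convergence of a multi-objective proximal DC method to local Pareto optima for generic smooth-plus-polyhedral problems under a dimension condition

Claude

*Autonomous unpublished manuscript*

**Abstract** The cluster points of the multi-objective proximal method of Bento, Bitar, Cruz Neto, Soubeyran and Souza are known to be Pareto critical, but they may be saddles. We study this method when each objective is a $C^\infty$ difference of convex functions plus a polyhedral convex function, the feasible set is a polyhedron, the weights are positive, and the quasi distance comes from a smooth, strongly convex, possibly asymmetric norm. Fix any starting point and add to the objectives, once and for all, an arbitrarily small random smooth perturbation. We prove that, with probability one, every run that has a cluster point converges. If the multiplier at the limit is unique up to scale, then the limit is a strict and proper local Pareto optimum of the perturbed problem and the rate is linear. This proviso is not needed for two objectives, nor for $m$ objectives when at least $2m-3$ variables are unconstrained and enter smoothly.

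**Keywords** Multi-objective programming · proximal point method · DC function · saddle avoidance · local Pareto optimum

## 1 Introduction

This paper deals with the simultaneous minimization, over a closed convex set $\mathcal D\subset\mathbb R^n$, of the $m$ components of $G-H$, where $G$ and $H$ have convex components (a DC function). For this problem, Bento et al. [1] introduced a proximal point method which linearizes $H$ and allows only moves that increase no objective. It descends from the methods of Bonnel et al. [4] for convex functions and of Bento et al. [3] for locally Lipschitz functions. The main result, [1, Theorem 2], states that every cluster point of the iterates is Pareto critical. Later work on non-convex proximal methods also aims at critical points; see Bento et al. [2], Cruz Neto et al. [7] and Tuyen et al. [20]. Such a point can be a saddle, near which all objectives can be decreased at once. The passage to weak Pareto points is left open in [1, Section 6].

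For a single objective much is known about the avoidance of saddles; for instance, for first-order methods with a random start (Lee et al. [13]), damped proximal methods on non-smooth functions (Davis and Drusvyatskiy [8]), variable step sizes (Muşat and Boumal [16]) and stochastic methods (Qiu et al. [18]). These results do not cover the method of [1]. Its iteration is set-valued, its constraints move and switch, and Pareto critical points are usually not isolated. Moreover, a kink can send an open set of starting points to a single point, so that a random start is not enough (Example 1).

Our aim is to replace criticality by local optimality, without changing the method. We assume smooth-plus-polyhedral data, positive weights and a smooth quasi distance (Conditions 1–3), and we add a small random smooth perturbation to the problem before the method is run. Theorem 1 shows that, from any prescribed starting point and with probability one, every run with a cluster point converges. Under a dimension condition, which always holds for two objectives, it converges linearly to a strict and proper local Pareto optimum of the perturbed problem. For any number of objectives the same holds if the multiplier at the limit is unique up to scale, or if slack variables are added. The hypotheses are stronger than those of [1], and Example 1 shows that the perturbation cannot be omitted. We know of no earlier result on local Pareto optimality for this method without some form of convexity of $G-H$.

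The proof has two main ingredients. The first is an inequality between two runs that survives the switching of constraints (Lemma 4). The second is a parametrization of the perturbation by the run itself (Proposition 4). Both adapt ideas from dynamical systems: indefinite quadratic Lyapunov functions (Lewowicz [14]), and local perturbations along an orbit, as in the Kupka–Smale theorem [17]. Our notion of genericity is in the spirit of prevalence (Hunt et al. [11]).

Section 2 describes the quasi distances. Section 3 collects optimality conditions and generic properties. The algorithm and the perturbation are given in Section 4, and the convergence analysis in Section 5. Section 6 returns to the "group dynamic" problem, and Section 7 contains two examples.

## 2 Quasi distance

A quasi distance satisfies the axioms of a distance except symmetry. We use the following class.

**Condition 1:** $q(x,y)=\gamma(y-x)$, where $\gamma$ is positively homogeneous and positive off the origin, and $\rho=\gamma^2/2$ is $C^\infty$ with positive definite Hessian on $\mathbb R^n\setminus\{0\}$.

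Examples are the Euclidean norm and the asymmetric Randers norms $\gamma(s)=\|s\|+\langle b,s\rangle$ with $\|b\|<1$.

**Proposition 1** *The function $\rho$ is $C^1$ on $\mathbb R^n$, $\nabla\rho(0)=0$, and $\nabla\rho$ is Lipschitz and strongly monotone.*

*Proof* The first two claims follow from homogeneity. The Hessian is homogeneous of degree zero, so its eigenvalues lie in a compact subinterval of $(0,\infty)$. Integrate it along segments, splitting them at the origin if necessary. □

In particular $\gamma$ is sublinear, and $q$ is a quasi distance of the kind allowed in [1].

## 3 Multi-objective optimization

Let $\mathcal I=\{1,\dots,m\}$, and let $\preceq$ and $\prec$ be the componentwise orders. For $I\subset\mathcal I$, a subscript $I$ selects components or rows, and the subscript $-j$ stands for $\mathcal I\setminus\{j\}$. We write $\Pi_T$ for the orthogonal projection onto a subspace $T$.

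"Null" means of Lebesgue measure zero in the space or manifold at hand. We use freely Sard's theorem, and the fact that locally Lipschitz maps between spaces of equal dimension send null sets to null sets. Every set to which we apply Fubini's theorem is a projection of a Borel subset of a Polish space, and is therefore measurable [12, Theorem 21.10].

**Condition 2:** $\mathcal D$ is a non-empty polyhedron and $G=G_0+P$. The components of $G_0$ and $H$ are convex and $C^\infty$ on $\mathbb R^n$, and each component $p_i$ of $P$ is a maximum of finitely many affine functions.

In this section $F=(f_1,\dots,f_m)=S+P$, where $S$ is an arbitrary $C^\infty$ map.

A *cell* is a maximal set of points of $\mathcal D$ with the same active inequalities of $\mathcal D$ and the same active affine pieces of every $p_i$. There are finitely many cells. Each cell $\Gamma$ is convex and open in its affine hull, whose direction space we denote by $T$. For $x\in\Gamma$, let $DF(x):T\to\mathbb R^m$ be the derivative of the smooth map $F|_\Gamma$. For $w\succeq0$ put
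$$\partial_wF(x)=JS(x)^\top w+\sum_i w_i\,\partial p_i(x)+N_{\mathcal D}(x),\qquad \Lambda(x)=\{w\succeq0:\ 0\in\partial_wF(x)\}.$$
The map $(x,w)\mapsto\partial_wF(x)$ has closed graph. Every element of $\partial_wF(x)$ projects onto $DF(x)^\top w\in T$. If $w\succ0$, the affine hull of $\partial_wF(x)$ is a translate of $T^\perp$.

Let $\mathcal K$ be the tangent cone of $\mathcal D$ at $x$. The point $x$ is *Pareto critical* if $\max_if_i'(x;u)\ge0$ for all $u\in\mathcal K$, or equivalently if $\Lambda(x)\ne\{0\}$. This agrees with the definition in [1], because the $f_i$ are Clarke regular. We call $x$ *sharp* if the inequality is strict for all $u\in\mathcal K\setminus\{0\}$.

We call $\hat x\in\mathcal D$ a *strong local Pareto point* if there is $\sigma>0$ such that, for all $y\in\mathcal D$ near $\hat x$,
$$\sum_i[f_i(y)-f_i(\hat x)]_+\ \ge\ \sigma\Big(\sum_i[f_i(\hat x)-f_i(y)]_++\|y-\hat x\|^2\Big).\tag{1}$$
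Such a point is a strict local Pareto optimum. It is also locally proper in the sense of Geoffrion [9], that is, trade-offs near it are bounded.

Fix $z\succ0$. A *critical pair* is a pair $(x,\mu)$ such that $\mu\succeq0$ has at least one zero component and $w=z+\mu\in\Lambda(x)$. Let $\Gamma$ be the cell of $x$, and put $I=\operatorname{supp}\mu$, $B=DF(x)$ and $V=\ker B$. Let $\mathcal H$ be the Hessian of $\langle w,F|_\Gamma\rangle$ at $x$, and $Q(u)=\langle\mathcal Hu,u\rangle$. The pair is *nondegenerate* if:

- (N1) $\begin{pmatrix}\mathcal H&B_I^\top\\ B_I&0\end{pmatrix}$ is nonsingular;
- (N2) $0$ lies in the relative interior of $\partial_wF(x)$;
- (N3) $\operatorname{rank}B=\min\{m-1,\dim\Gamma\}$, and $Q$ is nondegenerate on $V$.

By (N1), nondegenerate pairs with given $\Gamma$, $I$ and $F_I(x)$ are isolated, so there are at most countably many of them.

The next lemma is of a classical type; compare Burke and Moré [5] for (iii) and Wan [21] for (iv).

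**Lemma 1**

(i) *For each cell $\Gamma$ there is a null set $\mathcal N_\Gamma\subset\mathbb R^{m\times n}$, independent of $S$, such that $JS(x)\in\mathcal N_\Gamma$ whenever $x\in\Gamma$ is Pareto critical but not sharp.*

(ii) *A sharp point $\hat x$ satisfies $\max_i(f_i(y)-f_i(\hat x))\ge\sigma\|y-\hat x\|$ for some $\sigma>0$ and all $y\in\mathcal D$ near $\hat x$. It is a strong local Pareto point.*

*Let now $(\hat x,\hat\mu)$ be a nondegenerate pair with cell $\Gamma$, and $\hat w=z+\hat\mu$.*

(iii) *The distance from $0$ to $\partial_wF(y)$ is bounded away from zero for $w$ near $\hat w$ and $y\in\mathcal D\setminus\Gamma$ near $\hat x$.*

(iv) *If $V=\{0\}$, then $\hat x$ is sharp. If $Q$ is positive definite on $V$, then $\hat x$ is a strong local Pareto point.*

*Proof* (i) The cone $\mathcal K$ and the functions $p_i'(x;\cdot)$ do not depend on $x\in\Gamma$. So $\min\{\max_if_i'(x;u):u\in\mathcal K,\ \|u\|=1\}$ is a semi-algebraic function of the matrix $JS(x)$. Let $\mathcal N_\Gamma$ be its zero set. If the value zero is attained at $u$, subtracting $tu^\top$ from every row makes the value negative for each $t>0$. Thus $\mathcal N_\Gamma$ is semi-algebraic with empty interior, hence null.

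(ii) Use $F(y)-F(\hat x)=F'(\hat x;y-\hat x)+O(\|y-\hat x\|^2)$ and the local Lipschitz continuity of $F$.

(iii) By (N2) there is $\sigma>0$ with $\langle\hat w,F'(\hat x;u)\rangle\ge2\sigma\|u\|$ on $\mathcal K\cap T^\perp$. Every $y\in\mathcal D$ near $\hat x$ can be written as $y=y_0+u$, with $y_0\in\Gamma$ and $u\in\mathcal K\cap T^\perp$. For $0\le t\le2$ we have $y_0+tu\in\mathcal D$ and $P(y_0+tu)=P(y_0)+tP'(\hat x;u)$. Hence, for $(y,w)$ near $(\hat x,\hat w)$ and all $\zeta\in\partial_wF(y)$,
$$\langle\zeta,u\rangle\ge\sigma\|u\|,\qquad\langle\hat w,F(y)-F(y_0)\rangle\ge\sigma\|u\|.\tag{2}$$
Since $u\neq0$ when $y\notin\Gamma$, (iii) follows.

(iv) Suppose that $F'(\hat x;t+u)\preceq0$, with $t\in T$ and $u\in\mathcal K\cap T^\perp$. Pairing with $\hat w\succ0$ gives $u=0$, and then $Bt=0$. This proves the first claim.

For the second, put $\Delta(y)=F(y)-F(\hat x)$ and $\ell=\langle\hat w,\Delta\rangle+\tau\|\Delta\|^2$. At $\hat x$, the function $\ell|_\Gamma$ has zero gradient and Hessian $\mathcal H+2\tau B^\top B$, which is positive definite for large $\tau$. By (2), $\ell(y)\ge\ell(y_0)+\sigma\|u\|/2$ near $\hat x$. Thus $\ell(y)\ge\sigma'\|y-\hat x\|^2$ for some $\sigma'>0$. Near $\hat x$ we also have $\tau\|\Delta\|^2\le\frac12\sum_i\hat w_i|\Delta_i|$. Therefore
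$$\tfrac32\sum_i\hat w_i[\Delta_i]_+\ge\tfrac12\sum_i\hat w_i[-\Delta_i]_++\sigma'\|y-\hat x\|^2,$$
which gives (1). □

We need the following variant of the transversality lemma of Thom and Mather (see [15]).

**Lemma 2** *Let $\Phi(a,u)$ be a $C^\infty$ map from an open subset of $\mathbb R^p\times\mathbb R^t$ to a Euclidean space. For almost every $a$, the relations $\Phi(a,u)=0$ and $\eta^\top D_u\Phi(a,u)=0$ imply $\eta^\top D_a\Phi(a,u)=0$.*

*Proof* Consider the zeros of $\Phi$ at which $D\Phi$ has a given rank $l$. Locally they lie in a manifold cut out by $l$ components of $\Phi$ with independent differentials, and at these zeros its tangent space is $\ker D\Phi$. A zero at which the implication fails is then a critical point of the projection of this manifold onto $\mathbb R^p$. Apply Sard's theorem to countably many such manifolds. □

For non-empty $I\subset\mathcal I$, call $y$ *$I$-exceptional* if $DF_I(y)$ is not onto, or if $(y,\mu)$ is a degenerate critical pair for some $\mu$ with support $I$. This property depends only on $F$ near $y$. Let $Z_I(F)$ be the set of values $F_I(y)$ at $I$-exceptional points.

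**Proposition 2** *Let $F(x)=S_0(x)+Ax+P(x)$ with $S_0$ of class $C^\infty$. For almost every $A\in\mathbb R^{m\times n}$:*

- (R1) *each fibre of $F$ contains only finitely many Pareto critical points;*
- (R2) *a Pareto critical point whose cell has dimension zero is sharp; $\operatorname{rank}DF\ge m-1$ on every cell of dimension at least $2m-3$; and every critical pair with $\mu=0$ is nondegenerate;*
- (R3) *every $Z_I(F)$ is null.*

The bound $2m-3$ is the one used by Hamada et al. [10]. The argument for nondegeneracy follows the approach of Spingarn and Rockafellar [19].

*Proof* Fix a cell $\Gamma$, of dimension $d$.

*(R1).* Apply Lemma 2 to $\Phi=(F(x_l)-b)_{l=0}^m$, with parameter $A$ and unknowns $x_0,\dots,x_m\in\Gamma$ and $b\in\mathbb R^m$. Suppose that $x_0,\dots,x_m$ are distinct points of one fibre, and that $DF(x_l)^\top w_l=0$ with $w_l\ne0$. Choose a nontrivial relation $\sum_lt_lw_l=0$ of minimal support. This support has at least two elements. Taking $\eta=(t_lw_l)_l$ gives $\sum_lt_lw_lx_l^\top=0$. Each column of this identity is a relation among the $w_l$, and by minimality it is a multiple of the chosen one. So the points $x_l$ with $t_l\ne0$ coincide, a contradiction. Hence a fibre contains at most $m$ Pareto critical points of $\Gamma$.

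*The first two claims of (R2).* The first follows from Lemma 1(i). For the second let $m\ge2$ and $d\ge2m-3$. The $m\times d$ matrices of rank at most $m-2$ form finitely many manifolds of codimension at least $2(d-m+2)>d$. Since $(A,x)\mapsto DF(x)$ is a submersion, their preimages project onto a null set of matrices $A$.

*Nondegeneracy.* Fix $I\ne\mathcal I$ and $j\notin I$. Take as independent variables $x\in\Gamma$, $\mu_I\succ0$, the rows $A_{-j}$, and the $T^\perp$-component $a^\perp$ of row $j$. The equation $DF(x)^\top(z+\mu)=0$ determines the $T$-component of row $j$. We obtain a smooth map
$$\Theta:(x,\mu_I,A_{-j},a^\perp)\mapsto(A,F_I(x))$$
between spaces of the same dimension $mn+|I|$. Every critical pair in $\Gamma$ with support $I$ arises in this way.

Differentiation shows that $\Theta$ is regular exactly where (N1) holds. A critical pair violates (N2) only if $a^\perp$ lies on the boundary of a convex subset of $T^\perp$ determined by the other variables, and this is a null condition.

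If $d\le m-1$, then $B_{-j}$ is injective for almost every $A_{-j}$, which gives (N3). Let $d\ge m$. Condition (N1) implies $\operatorname{rank}\mathcal H\ge d-|I|\ge d-m+1$, and $\mathcal H$ depends only on $(x,\mu)$. For fixed $(x,\mu)$ with this rank, the determinant of $\begin{pmatrix}\mathcal H&B_{-j}^\top\\ B_{-j}&0\end{pmatrix}$ is a polynomial in $A_{-j}$. It is nonzero when $\ker B_{-j}$ is spanned by $d-m+1$ orthogonal eigenvectors of $\mathcal H$ with nonzero eigenvalues. So it is nonzero for almost every $A_{-j}$. Then (N3) holds, because row $j$ of $B$ is a combination of the other rows.

Thus degenerate pairs correspond to critical points of $\Theta$ or to points of a null set, and their image under $\Theta$ is null. For $I=\emptyset$ this completes (R2). For $I\neq\emptyset$, Fubini's theorem, together with Sard's theorem for the maps $F_I|_\Gamma$, gives (R3). □

## 4 The algorithm

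Let $\lambda_k>0$ and $\varepsilon^k\succ0$ be the parameters of [1].

**Condition 3:** $z\succ0$, and the numbers $c_k=\lambda_k\langle\varepsilon^k,z\rangle$ are fixed in advance and lie in a compact subinterval of $(0,\infty)$.

We first define the perturbation. Let $U_1,U_2,\dots$ be the open balls with rational centres and radii, and let $2U_l$ be the concentric closed ball of twice the radius. Choose $\chi_l\in C^\infty$ equal to one on $U_l$ and to zero outside $2U_l$. Put
$$\Xi(x)=Ax+\sum_{l\ge1}\chi_l(x)(a_l+A_lx).\tag{3}$$
The matrix $A$ and the pairs $(a_l,A_l)\in\mathbb R^m\times\mathbb R^{m\times n}$ are independent, and each is uniformly distributed in a cube centred at zero. The cubes shrink so fast that the series converges uniformly with all its derivatives. They can be chosen so that $A$, and any prescribed $C^r$ norm of the series, are as small as desired.

From now on $F=G+\Xi-H$, so that $S=G_0+\Xi-H$. If the components of $G_0$ are strongly convex and $\Xi$ is small, then $G+\Xi$ is still convex, but we shall not need this. The method of [1], applied to $F$, reads as follows.

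**ALGORITHM 1.**
**Initialization:** Take $x^0\in\mathcal D$.
**Stopping rule:** If $x^k$ is Pareto critical, stop; the sequence is then continued as a constant.
**Iterative step:** Otherwise, with $\Omega(x)=\{y\in\mathcal D:F(y)\preceq F(x)\}$, choose
$$x^{k+1}\in\operatorname*{arg\,min}_{y\in\Omega(x^k)}\Big\langle (G+\Xi)(y)-JH(x^k)(y-x^k)+\frac{\lambda_k}2q^2(x^k,y)\varepsilon^k,\ z\Big\rangle.\tag{4}$$

A *run* is any sequence generated in this way. Put $\phi=\langle z,F\rangle$, $h=\langle z,H\rangle$ and
$$\Psi_k(x,y)=\phi(y)+h(y)-h(x)-\langle\nabla h(x),y-x\rangle+c_k\rho(y-x),$$
$$R_k(x,y)=\nabla h(y)-\nabla h(x)+c_k\nabla\rho(y-x).$$
Up to a constant, (4) minimizes $\Psi_k(x^k,\cdot)$. By Proposition 1 there is $\kappa>0$ such that every $c_k\nabla\rho$ is strongly monotone with modulus $2\kappa$. Since $h$ is convex,
$$\Psi_k(x,x)=\phi(x),\qquad\Psi_k(x,y)\ge\phi(y)+\kappa\|y-x\|^2.\tag{5}$$

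**Proposition 3** *Algorithm 1 is well defined. Suppose that $x=x^k$ is not Pareto critical, and let $y=x^{k+1}$. Then $y\ne x$ and $\phi(y)\le\phi(x)-\kappa\|y-x\|^2$. Moreover, there are $\alpha\in\{0,1\}$ and $\mu\succeq0$, not both zero, with*
$$0\in\partial_{\alpha z+\mu}F(y)+\alpha R_k(x,y),\qquad\langle\mu,F(y)-F(x)\rangle=0.\tag{6}$$

*Proof* The components of $G+\Xi$ have affine minorants, so the function in (4) is coercive. The set $\Omega(x)$ is closed and contains $x$, so a minimizer exists. If $x$ is not critical, some feasible direction decreases every $f_i$, and hence $\Psi_k(x,\cdot)$, to first order. So $y\neq x$. The inequality follows from (5), and (6) is the Fritz John rule for locally Lipschitz problems [6, Theorem 6.1.1]. □

A *$k$-step* is a triple $(x,y,\mu)$ such that $y\ne x$ minimizes $\Psi_k(x,\cdot)$ on $\Omega(x)$ and (6) holds with $\alpha=1$. Since some objective decreases strictly, $\mu$ has a zero component. If $\Gamma$ is the cell of $y$, then
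$$DF(y)^\top(z+\mu)+\Pi_TR_k(x,y)=0.\tag{7}$$

**Remark 1** The maps $y\mapsto\Pi_TR_k(x,y)$ and $x\mapsto-\Pi_TR_k(x,y)$ are strongly monotone on the affine hull of $\Gamma$. Hence each is a bijection from this affine hull onto $T$. Its inverse is locally Lipschitz, jointly in the right-hand side and in the other variable.

A *pattern* of length $N\ge0$ consists of cells $\Gamma_0,\dots,\Gamma_N$, subsets $I_1,\dots,I_N$ of $\mathcal I$, and balls $U_{l_0},\dots,U_{l_N}$ with pairwise disjoint doubles. A run *follows* the pattern if $x^k\in\Gamma_k\cap U_{l_k}$ for $0\le k\le N$ and, for $1\le k\le N$, the move to $x^k$ is a step with a multiplier of support $I_k$. There are countably many patterns.

**Proposition 4** *Fix $x^0$, a pattern, and all the coefficients in (3) except $\xi=(a_{l_k},A_{l_k})_{k=0}^N$. Let $Z^1\subset\mathbb R^{m\times n}$, $Z^2\subset\mathbb R^m$ and $Z^3\subset\Gamma_N\times\mathbb R^m$ be null sets that do not depend on $\xi$. For almost every $\xi$, every run from $x^0$ that follows the pattern satisfies*
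$$JS(x^N)\notin Z^1,\qquad F(x^N)\notin Z^2,\qquad\text{and, if }N\ge1,\quad(x^N,F(x^N))\notin Z^3.$$

*Proof* Write $Y^k=JS(x^k)$ and $v^k=F(x^k)$. Record in a vector $\vartheta$ the following data of the run:

- the matrices $Y^0,\dots,Y^N$ and the vector $v^0$;
- for $1\le k\le N$, the components $i\in I_k$ of the multiplier of the move to $x^k$, and the components $i\notin I_k$ of $v^k$.

Both $\vartheta$ and $\xi$ have $(N+1)m(n+1)$ entries.

We claim that $\xi$ is a locally Lipschitz function of $\vartheta$. The derivative of $P$ along a cell is constant. So (7) and Remark 1 determine $x^1,\dots,x^N$ successively from the matrices $Y^k$ and the multipliers. Complementarity gives $v^k_{I_k}=v^{k-1}_{I_k}$, which determines all the $v^k$. Let $F^\circ=S^\circ+P$ be the objective with $\xi=0$. On $U_{l_k}$ we have $F(x)=F^\circ(x)+a_{l_k}+A_{l_k}x$, so
$$A_{l_k}=Y^k-JS^\circ(x^k),\qquad a_{l_k}=v^k-F^\circ(x^k)-A_{l_k}x^k.$$
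These formulas make sense for every $\vartheta$ with non-negative multipliers, and they prove the claim.

It remains to see that each forbidden event is null in $\vartheta$. The entries of $Y^N$ are coordinates of $\vartheta$. The components of $v^N$ are $m$ further, distinct coordinates, on which $x^N$ does not depend. Finally, let $N\ge1$, and vary only the component of the first row of $Y^N$ tangent to $\Gamma_N$. By (7) and Remark 1, $x^N$ is then a locally bi-Lipschitz bijective function of this component, with values in the affine hull of $\Gamma_N$. Fubini's theorem completes the proof. □

## 5 Convergence analysis

### 5.1 Runs near a critical pair

This subsection is deterministic. Let $(\hat x,\hat\mu)$ be a critical pair with cell $\Gamma$, and let $\hat w=z+\hat\mu$, $B$, $V$, $\mathcal H$ and $Q$ be as in Section 3. All points below lie in $\Gamma$, and all gradients and Hessians are taken along $T$. For an integer $M\geq 1$, call the pair *$M$-bounded* if:

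- (M1) the closed ball of radius $1/M$ about $\hat x$ in the affine hull of $\Gamma$ lies in $\Gamma$; on it the derivatives of orders one to three of $F$ and $h$ have norm less than $M$; and $\|\hat w\|\le M$;
- (M2) $\|v\|\le M\|B^\top v\|$ for $v\perp\hat w$, and $\|u\|\le M(\|\Pi_V\mathcal Hu\|+\|Bu\|)$ for $u\in T$.

It is an *$M$-saddle* if, in addition, $Q(d)\le-1/M$ for some unit vector $d\in V$. By (N3), a nondegenerate pair with $V\ne\{0\}$ is $M$-bounded for all large $M$.

Assume that the pair is $M$-bounded. Below, $C$ and the constants in $O(\cdot)$ depend only on $M$, the dimensions, $z$, $\rho$ and the bounds on $c_k$. We take $r\le r_M$, where $r_M>0$ is sufficiently small in terms of the same data. A step is *$r$-close* if both its points lie in $\Gamma$ within distance $r$ of $\hat x$. A *tail* is a sequence $(x^k)_{k\ge k_0}$ in which the move from each $x^k$ is a $k$-step. It is $r$-close if all these steps are.

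We first note that
$$\|v\|\le C\|B^\top v\|\quad\text{unless }v\succ0\text{ or }v\prec0.\tag{8}$$
Indeed, write $v=t\hat w+v'$ with $v'\perp\hat w$. Since $\hat w\succeq z$, a non-positive and a non-negative component of $v$ together give $|t|\le\|v'\|/\min_iz_i$. Now use (M2).

Inequality (8) applies to the difference of two non-negative vectors that each have a zero component. It also shows that every $B_{-j}$ is onto, with a uniform modulus. By the inverse function theorem we obtain the following.

(∗) If $\|y_0-\hat x\|\le3r$ and $v\in\mathbb R^{m-1}$ is $O(r^2)$, there is $y\in\Gamma$ with $F_{-j}(y)=F_{-j}(y_0)+v$ and $\|y-y_0\|\le C\|v\|$.

**Lemma 3** *Let $(x,x^+,\mu)$ be an $r$-close step, $s=x^+-x$ and $\Delta=F(x^+)-F(x)$. Then $\|\mu-\hat\mu\|\le Cr$ and $\|\Delta\|\le C\|s\|^2$. Moreover, some $j$ satisfies $\mu_j=0$ and $\Delta_j\le-\kappa'\|s\|^2$, where $\kappa'=\kappa/\sum_iz_i$.*

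*Proof* Put $w=z+\mu$. By (7), $DF(x^+)^\top w=O(\|s\|)$. Hence $B^\top(\mu-\hat\mu)=B^\top w=O(r)(1+\|\mu-\hat\mu\|)$, and (8) gives the first bound. By complementarity,
$$-\langle z,\Delta\rangle=-\langle w,\Delta\rangle=-\langle DF(x^+)^\top w,s\rangle+O(\|s\|^2)=O(\|s\|^2).$$
As $\Delta\preceq0$, the second bound follows. The last claim follows from $\langle z,\Delta\rangle\le-\kappa\|s\|^2$ and complementarity. □

**Proposition 5** *There is $\theta\in(0,1)$, depending on the same data as $C$, such that every $r$-close tail converging to $\hat x$ satisfies $\|x^k-\hat x\|\le Cr\,\theta^{k-k_0}$.*

*Proof* Put $u^k=x^k-\hat x$ and $t_k=\phi(x^k)-\phi(\hat x)$. Since $F(x^k)\succeq F(\hat x)$, $\hat w\succeq z$ and $B^\top\hat w=0$,
$$(\min_iz_i)\,\|F(x^k)-F(\hat x)\|\le t_k\le\langle\hat w,F(x^k)-F(\hat x)\rangle\le C\|u^k\|^2.$$
Hence $\|Bu^k\|\le C\|u^k\|^2$. Let $s^k=x^{k+1}-x^k$. By (7) and Lemma 3,
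$$B^\top(z+\mu^k)+\mathcal Hu^{k+1}=O(\|s^k\|+r\|u^{k+1}\|).$$
Projecting onto $V$ and using (M2), we get $\|u^{k+1}\|\le C\|s^k\|$. Therefore $t_{k+1}\le C\|s^k\|^2\le C'(t_k-t_{k+1})$, that is, $t_{k+1}\le\theta^2t_k$ with $\theta^2=C'/(1+C')$. Finally $\|u^{k+1}\|\le C\sqrt{t_k}$ and $t_{k_0}\le Cr^2$. □

The next lemma compares two steps whose active constraints may differ.

**Lemma 4** *Let $(x,x+s,\mu)$ and $(\tilde x,\tilde x+\tilde s,\tilde\mu)$ be $r$-close $k$-steps, for the same $k$. Put $\delta=x-\tilde x$ and $e=s-\tilde s$. Then*
$$Q(\delta+e)+\kappa\|e\|^2\le Q(\delta)+Cr\|\delta\|^2.$$

*Proof* Write $x^+=x+s$, $c=c_k$, $\Psi=\Psi_k$ and $\eta=\|\delta\|+\|e\|$. Let $\Delta$ and $\tilde\Delta$ be the increments of $F$ in the two steps, and put
$$W=\langle\nabla^2h(\hat x)e,e\rangle+c\langle\nabla\rho(s)-\nabla\rho(\tilde s),e\rangle+\langle\mu-\tilde\mu,\Delta-\tilde\Delta\rangle.$$
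By complementarity, the last term equals $-\langle\mu,\tilde\Delta\rangle-\langle\tilde\mu,\Delta\rangle\ge0$. Hence $W\ge2\kappa\|e\|^2$.

*Step 1: first-order conditions.* Subtracting the two instances of (7) and using Lemma 3, we obtain
$$DF(x^+)^\top(\mu-\tilde\mu)+\mathcal H(\delta+e)+\nabla^2h(\hat x)e+c\big(\nabla\rho(s)-\nabla\rho(\tilde s)\big)=O(r\eta).\tag{9}$$
With (8) this gives $\|\mu-\tilde\mu\|\le C\eta$. Also $\Delta-\tilde\Delta=DF(x^+)e+O(r\eta)$. Taking the inner product of (9) with $e$ yields
$$\langle\mathcal H(\delta+e),e\rangle+W=O(r\eta^2).\tag{10}$$

*Step 2: a competitor for the first step.* Let $y_0=x+\tilde s=x^+-e$. We construct $y\in\Gamma$ with
$$\|y-y_0\|\le Cr\eta,\qquad\Psi(x,y)\ge\Psi(x,x^+),\qquad\langle\mu,F(y)-F(x)-\tilde\Delta\rangle=O(r\eta^2).\tag{11}$$
Put $\beta=\|\delta\|\,\|\tilde s\|\le2r\eta$. Integrating $DF$ along the two parallel segments gives
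$$F(y_0)-F(x)=\tilde\Delta+O(\beta).$$
By Lemma 3, choose $j$ with $\tilde\mu_j=0$ and $\tilde\Delta_j\le-\kappa'\|\tilde s\|^2$. Then $\mu_j\le C\eta$. By (∗) there is $y_1$ with
$$F_{-j}(y_1)-F_{-j}(x)=\tilde\Delta_{-j},\qquad\|y_1-y_0\|\le C\beta,\qquad|f_j(y_1)-f_j(x)-\tilde\Delta_j|\le C_1\beta.$$
If $C_1\|\delta\|\le\kappa'\|\tilde s\|$, then $y_1\in\Omega(x)$, and $y=y_1$ satisfies (11).

Otherwise $\|\tilde s\|\le C\|\delta\|$, so $\tilde\Delta=O(\beta)$ by Lemma 3. Then (∗) gives $y$ with
$$F_{-j}(y)=F_{-j}(x),\qquad\|y-y_0\|\le C\beta,\qquad f_j(y)-f_j(x)=O(\beta).$$
Either $y\in\Omega(x)$, or $f_j(y)>f_j(x)$. In the latter case (5) gives $\Psi(x,y)\ge\phi(y)>\phi(x)\ge\Psi(x,x^+)$. So the middle relation in (11) holds in both cases. The last one holds because its left side equals $\mu_j(f_j(y)-f_j(x))-\langle\mu-\tilde\mu,\tilde\Delta\rangle=O(\eta\beta)$.

*Step 3: use of minimality.* Let $L=\Psi(x,\cdot)+\langle\mu,F(\cdot)-F(x)\rangle$. Then $L(x^+)=\Psi(x,x^+)$, $\nabla L(x^+)=0$, and $\nabla L$ is $C$-Lipschitz. So $L(y)-L(y_0)=O(r\eta^2)$, and (11) gives
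$$L(y_0)-L(x^+)\ge\langle\mu,\tilde\Delta\rangle-Cr\eta^2.$$
By Taylor's formula, the left side equals
$$\tfrac12Q(e)+\tfrac12\langle\nabla^2h(\hat x)e,e\rangle+c\big(\rho(\tilde s)-\rho(s)+\langle\nabla\rho(s),e\rangle\big)+O(r\eta^2).$$
Exchange the roles of the two steps and add the two inequalities. The result is
$$Q(e)+W\ge-Cr\eta^2.\tag{12}$$

From (10) and (12),
$$Q(\delta+e)-Q(\delta)=2\langle\mathcal H(\delta+e),e\rangle-Q(e)\le-W+Cr\eta^2.$$
Since $W\ge2\kappa\|e\|^2$ and $r$ is small, the lemma follows. □

Given $\Gamma$, $I$, $M$ and $k_0$, let $\Sigma(F)\subset\Gamma$ be the set of first terms $x^{k_0}$ of those tails for which there is a nondegenerate $M$-saddle $(\hat x,\hat\mu)$, with cell $\Gamma$ and support $I$, such that the tail is $r_M$-close, converges to $\hat x$, and satisfies $F_I(x^{k_0})=F_I(\hat x)$.

**Proposition 6** *The set $\Sigma(F)$ is null in $\Gamma$.*

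*Proof* Fix the saddle and put $r=r_M$. Let $X$ be the set of first terms of the corresponding tails, and take two such tails. Let $\delta^l$ be the difference of their terms of index $k_0+l$, and put $E=\sum_{l\ge0}\|\delta^{l+1}-\delta^l\|^2$. By Proposition 5, $E$ is finite, and the steps of index $k_0+l$ are $\min\{r,Cr\theta^l\}$-close. Sum the inequalities of Lemma 4. Since $\delta^l\to0$ and $\|\delta^l\|^2\le2\|\delta^0\|^2+2lE$, we obtain
$$\kappa E\le Q(\delta^0)+Cr\sum_{l\ge0}\theta^l\|\delta^l\|^2\le Q(\delta^0)+C'r\big(\|\delta^0\|^2+E\big).$$
As $r$ is small, it follows that
$$Q(y'-y)\ge-\frac1{4M}\|y'-y\|^2\qquad\text{for all }y,y'\in X.\tag{13}$$

By (8), $DF_I$ is onto on the ball of radius $2r$ about $\hat x$. In this ball, the level set $\{F_I=F_I(\hat x)\}$ is therefore a manifold containing $X$. At each $y\in X$, its tangent space contains a unit vector $d'$ within $Cr$ of the vector $d$ in the definition of an $M$-saddle. Hence $Q(d')\le-1/(2M)$. By (13), near $y$ the set $X$ misses an open cone with vertex $y$ in this manifold. So $X$ has no point of density, and it is null in the level set.

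Each level set of $F_I|_\Gamma$ carries at most countably many nondegenerate pairs with support $I$. Thus $\Sigma(F)$ meets every level set in a null subset of its regular part. Fubini's theorem, in charts in which $F_I$ is a projection, proves the claim. □

### 5.2 The main result

The *dimension condition* requires that every cell have dimension zero or at least $2m-3$. It always holds for $m\le2$. It also holds if $2m-3$ of the variables occur neither in $P$ nor in the inequalities defining $\mathcal D$. For smooth unconstrained problems it reads $n\ge2m-3$.

**Theorem 1** *Assume Conditions 1–3 and fix $x^0\in\mathcal D$. With probability one, every run of Algorithm 1 for $F=G+\Xi-H$ that starts at $x^0$ and has a cluster point has the following properties.*

(i) *It converges to a Pareto critical point $\hat x$.*

(ii) *If the run stops, or $\hat x$ is sharp, or $\Lambda(\hat x)$ is a ray, then $\hat x$ is a strong local Pareto point of $F$, and $\|x^k-\hat x\|\le C\theta^k$ for some $C>0$ and $\theta\in(0,1)$ depending on the run.*

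(iii) *Under the dimension condition, the conclusion of (ii) always holds.*

*Proof* **Part 1.** We show that, almost surely, no run from $x^0$ has any of the following properties for any $N$.

- (E1) The first $N$ moves are steps, and $x^N$ is Pareto critical but not sharp.
- (E2) The first $N$ moves are steps, $x^N$ is not Pareto critical, and for some $I$ there is an $I$-exceptional point $y$ with $F_I(y)=F_I(x^N)$ and $\phi(y)\le\phi(x^{N+1})$.
- (E3) $N\ge1$, all moves are steps, $x^N\in\Gamma$, and $(x^k)_{k\ge N+1}$ is one of the tails defining $\Sigma(F)$, for this cell $\Gamma$, some $I$ and $M$, and $k_0=N+1$.

In each case $\phi(x^0)>\dots>\phi(x^N)$. So the points $x^0,\dots,x^N$ are distinct, and the run follows a pattern with arbitrarily small balls. Proposition 4 with $Z^1=\mathcal N_{\Gamma_N}$, Fubini's theorem and the countability of patterns dispose of (E1).

In cases (E2) and (E3) we also have $\phi(x^N)>\phi(x^{N+1})$. Choose the balls so small that $\phi>\phi(x^{N+1})$ on their doubles. Replace the coefficients $\xi$ of these balls by a rational vector $\xi'$, and call the new objective $F'$. If $\xi'$ is close enough to $\xi$, then $\langle z,F'\rangle>\phi(x^{N+1})$ on the doubles as well. Consequently:

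- $F'=F$ near every point at which $\phi\le\phi(x^{N+1})$;
- the subproblems at $x^k$, $k\ge N+1$, are the same for $F$ and $F'$;
- in case (E3), for $\xi'$ close enough to $\xi$, the limit pair is also a nondegenerate $M$-saddle of $F'$.

There are countably many choices of the pattern, $I$, $M$ and $\xi'$. Fix one of them, and fix all coefficients other than $\xi$. Then *$F'$ does not depend on $\xi$*. By Proposition 2 we may assume that $F'$ satisfies (R3), since this excludes only a null set of matrices $A$.

In case (E2) we have $F_I(x^N)\in Z_I(F')$. By Proposition 4, this happens only for a null set of $\xi$.

In case (E3) we have $x^{N+1}\in\Sigma(F')$. Let $\mu$ be the multiplier of the move from $x^N$, and let $J$ be its support. By Remark 1, the equation
$$DF'(y)^\top(z+\mu)+\Pi_TR_N(x,y)=0$$
defines $x$, in the affine hull of $\Gamma$, as a locally Lipschitz function of $(y,\mu_J)$. Thus $(y,\mu_J)\mapsto(x,F'_J(y))$ is a locally Lipschitz map between spaces of dimension $\dim\Gamma+|J|$, and it does not depend on $\xi$. By (7) and complementarity, $(x^N,F_J(x^N))$ lies in the image of $\Sigma(F')\times\mathbb R^J_+$. This image is null by Proposition 6. There are finitely many sets $J$, so Proposition 4 again leaves only a null set of $\xi$.

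Fubini's theorem completes Part 1.

**Part 2.** Assume that (E1)–(E3) do not occur and that $F$ satisfies (R1) and (R2). This holds almost surely. Take a run with a cluster point $\hat x$.

*All moves are steps.* Otherwise, consider the first move, from $x^N$ to $x^{N+1}$, that is not a step. Then (6) holds with $\alpha=0$ and $\mu\ne0$. For $I=\operatorname{supp}\mu$, the point $x^{N+1}$ is $I$-exceptional and $F_I(x^{N+1})=F_I(x^N)$. This is (E2).

If the run stops, its last point is sharp because (E1) fails, and Lemma 1(ii) gives all the claims. So assume that it does not stop, and write $w^k=z+\mu^k$.

*Convergence.* By monotonicity, $F(x^k)\to F(\hat x)$. By Proposition 3, $x^{k+1}-x^k\to0$. Divide (6) by $\|w^k\|\ge\|z\|$ and pass to the limit along subsequences. This shows, as in [1], that every cluster point is Pareto critical. All cluster points lie in one fibre of $F$, so there are finitely many of them by (R1). A sequence whose increments tend to zero converges if it has an isolated cluster point. This proves (i).

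*The sharp case.* If $\hat x$ is sharp, it is a strong local Pareto point by Lemma 1(ii). Since $\hat x\in\Omega(x^k)$ and $F(x^{k+1})\succeq F(\hat x)$, the same lemma gives, for some $\sigma>0$ and all large $k$,
$$\sigma\|x^{k+1}-\hat x\|\le\phi(x^{k+1})-\phi(\hat x)\le\Psi_k(x^k,\hat x)-\phi(\hat x)\le C\|x^k-\hat x\|^2.$$
So the convergence is even quadratic.

*The case of a ray.* Suppose that $\hat x$ is not sharp and that $\Lambda(\hat x)$ is the ray generated by a unit vector $\bar w$. By (6), $w^k/\|w^k\|\to\bar w$.

If $\bar w$ had a zero component, then $w^k\succeq z\succ0$ would force $\|w^k\|\to\infty$. For $I=\operatorname{supp}\bar w$ and large $k$ we would have $\mu^k_I\succ0$, hence $F_I(x^k)=F_I(\hat x)$. Since $DF_I(\hat x)^\top\bar w_I=0$, this would be (E2) with $y=\hat x$. Thus $\bar w\succ0$.

Every $\mu^k$ has a zero component, so $\min_iw^k_i/z_i=1$. Therefore $w^k\to\hat w=\bar w/\min_i(\bar w_i/z_i)$, and $(\hat x,\hat\mu)$ with $\hat\mu=\hat w-z$ is a critical pair. For $I=\operatorname{supp}\hat\mu$ we again have $F_I(x^k)=F_I(\hat x)$ for large $k$. The pair is nondegenerate: this follows from (R2) if $I=\emptyset$, and from the failure of (E2) otherwise.

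By (6) and Lemma 1(iii), $x^k$ lies in the cell of $\hat x$ for large $k$. By Lemma 1(iv), $V\ne\{0\}$, so the pair is $M$-bounded for large $M$. If $Q$ took a negative value on $V$, the pair would be an $M$-saddle for large $M$, and (E3) would hold for large $N$. Hence, by (N3), $Q$ is positive definite on $V$. Lemma 1(iv) and Proposition 5 now give (ii).

*Proof of (iii).* If the cell of $\hat x$ has dimension zero, then $\hat x$ is sharp by (R2). Otherwise $\operatorname{rank}DF(\hat x)\ge m-1$ by (R2). Since $\{0\}\neq\Lambda(\hat x)\subset\ker DF(\hat x)^\top$, the cone $\Lambda(\hat x)$ is a ray. In both cases (ii) applies. □

Slack variables make the dimension condition available for every $m$ and $n$.

**Corollary 1** *Assume Conditions 2 and 3, and let $m\ge3$. Apply Algorithm 1, with the Euclidean distance and a prescribed starting point, to*
$$G(x)+\tfrac12\|t\|^2(1,\dots,1)+\Xi(x,t)-H(x),\qquad(x,t)\in\mathcal D\times\mathbb R^{2m-3},$$
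*where $\Xi$ is the perturbation (3) in the variables $(x,t)$. With probability one, every run with a cluster point converges linearly to a point $(\hat x,\hat t)$, and $\hat x$ is a strong local Pareto point of $G-H+\Xi(\cdot,\hat t)$ on $\mathcal D$.*

*Proof* Every cell of the extended problem has dimension at least $2m-3$. Apply Theorem 1(iii) and restrict (1) to $t=\hat t$. □

**Remark 2** If $\mathcal D$ is bounded, then every run has a cluster point, both in Theorem 1 and in Corollary 1. In Corollary 1 the improving constraint applies to the extended objectives.

## 6 The "group dynamic" problem

In the model of [1, Section 6], $f_i$ measures the unsatisfied needs of agent $i$, and a move is accepted only if it harms nobody. Pareto criticality of the limit excludes only those moves that benefit every agent to first order. The group could still stop at a saddle, where a small joint move would help all its members.

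Under the hypotheses of Theorem 1(iii), and in particular for two agents satisfying Conditions 1–3, this almost surely does not happen for the perturbed payoffs. By (1), every small move away from the limit harms some agent, and the total loss is at least a fixed fraction of the total gain. The limit is thus a local trap for the group even if changing costs nothing. This is a local and generic answer, under our hypotheses, to the question raised at the end of that section.

## 7 Examples

**Example 1** *The perturbation cannot be replaced by a random starting point.* Let $\mathcal D=\mathbb R^3$, $p(x)=\max\{0,\ x_1-1+x_2,\ x_1-1-x_2\}$, and
$$G(x)=\big(x_1^2+p(x)+x_3,\ x_1^2+p(x)-x_3\big),\qquad H(x)=(x_2^2,x_2^2).$$
Take $z=(1/2,1/2)$, $c_k=1$, the Euclidean distance and $\Xi=0$. Conditions 1–3 and the dimension condition hold.

The unconstrained minimizer $y$ of $\Psi_k(x,\cdot)$ has $y_3=x_3$. It therefore decreases both objectives and solves (4). It is characterized by
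$$(x_1-3y_1,\ 3x_2-y_2,\ 0)\in\partial p(y).$$
Hence every $x^0$ in the open set $3+3|x_2|<x_1<4$ gives $x^1=(1,0,x_3^0)$, and then $x^{k+1}=(3^{-k},0,x^0_3)$. The limit $(0,0,x_3^0)$ is Pareto critical, as [1] predicts. It is not even a local weak Pareto point, because a change of $x_2$ by a small $t\neq0$ decreases both objectives by $t^2$.

**Example 2** *The exceptional set of perturbations must depend on the starting point.* Let $m=n=1$, $\mathcal D=\mathbb R$, $G=0$ and $H(x)=x^2$. Every $C^2$-small perturbation of $-x^2$ has a strict local maximizer, and a run started there stops at once.

## 8 Final remarks

For generic smooth-plus-polyhedral problems satisfying the dimension condition, the conclusion of [1, Theorem 2] has been strengthened from Pareto criticality of cluster points to linear convergence to a strong local Pareto point. The perturbation is drawn once, and the algorithm itself is unchanged.

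Two cases are not settled here. The first is that of $m\ge3$ objectives without the dimension condition or slack variables, when the limit is not sharp and has several independent multipliers. Our argument then does not control the switching of the active constraints. The second is that of non-polyhedral kinks or constraints, and of non-smooth quasi distances, for which [1, Theorem 2] still applies but Theorem 1 does not.
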